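# A Short Proof of the Error Expansions for the Szasz Distribution Function Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanebeck and Klar showed that Poisson smoothing improves the empirical distribution function in terms of asymptotic (integrated) mean-squared error. Their result rests on a second-order expansion of the variance, obtained by evaluating a double series with local limit theorems. We give a short proof under the same assumptions. The variance removed by smoothing is written exactly as a single integral, whose limit follows from the ordinary central limit theorem and Chebyshev's inequality. The expansions of the mean-squared error, the mean-integrated squared error and the deficiency follow in a few lines.

*Keywords.* Distribution function estimation, Szasz-Mirakyan operator, Variance reduction, Mean squared error, Deficiency

## 1 Introduction

This paper is concerned with the gain that smoothing brings to the estimation of a lifetime distribution. Let $X_1,X_2,\dots$ be independent observations on $[0,\infty)$ with common distribution function $F$ and density $f$. The benchmark is the empirical distribution function (EDF)
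$$F_n(x)=\frac1n\sum_{i=1}^n\mathbb I(X_i\le x),$$
which is unbiased and has variance $\sigma^2(x)/n$, where $\sigma^2=F(1-F)$.

The kernel estimator replaces the indicator by $\mathbb K((x-X_i)/h)$, where $\mathbb K$ is a fixed symmetric distribution function. To leading order, this lowers the variance by
$$\frac{h f(x)}{n}\int_{-\infty}^{\infty}\mathbb K(u)(1-\mathbb K(u))\,du,\tag{1}$$
see Azzalini (1981) and Jones (1990).

The Bernstein estimator on $[0,1]$ averages the EDF with binomial weights. Its second-order properties were studied by Leblanc (2012), with a correction by Ouimet (2021).

The Szasz estimator of Hanebeck and Klar (2021) uses Poisson weights and is designed for $[0,\infty)$. Their main theorem gives its bias and variance, and their comparison with the EDF is built on it. Their proof, which draws on Leblanc (2012) and Ouimet (2021), writes the second moment as a double series, expands $F$ inside the series, and applies a local limit theorem for the Poisson distribution. For continuous asymmetric kernels, Lafaye de Micheaux and Ouimet (2021) work with moments of the minimum of two independent variables. Lyu, Ouimet and Feng (2026) treat the multivariate Szasz estimator and obtain a sharper remainder on compact sets.

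We show that the double series can be avoided. A variance decomposition produces an exact counterpart of (1), in which $\mathbb K$ is a standardized Poisson distribution function. Only the pointwise convergence of this function is then needed, and no individual Poisson probability has to be estimated. The decomposition and the functional in (1) are classical. The contribution is their use to shorten the proof.

Section 2 introduces the estimator and the decomposition. Section 3 contains the asymptotic results, Section 4 compares the proofs, and Section 5 concludes. The lemmas are proved where they are stated, and the theorems in the Appendix.

We write $\|g\|=\sup_{x\ge0}|g(x)|$, and $\Phi$ and $\phi$ for the standard normal distribution function and density. Order symbols refer to $m,n\to\infty$, and a subscript $x$ allows dependence on $x$.

## 2 The Szasz Estimator

For $m,n\in\mathbb N$ and $x\ge 0$, the estimator is
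$$\hat F^S_{m,n}(x)=\sum_{k=0}^\infty F_n\Big(\frac km\Big)e^{-mx}\frac{(mx)^k}{k!}.$$
Its expectation $S_m(x)$ is the Szasz-Mirakyan operator applied to $F$. All results below hold under the assumption made by Hanebeck and Klar (2021).

**Assumption 1.** On $[0,\infty)$, the continuous distribution function $F$ has two bounded and continuous derivatives, $f$ and $f'$.

We set $f=0$ on $(-\infty,0)$. Since $\hat F^S_{m,n}(0)=0=F(0)$ almost surely, only $x>0$ is of interest.

### 2.1 Basic Properties

Fix $x>0$, let $N\sim\operatorname{Poi}(mx)$, and put
$$h=\sqrt{\frac xm},\qquad W=\frac{N-mx}{\sqrt{mx}},\qquad q_m(u)=\mathbb P(W\ge u).$$
Then $N/m=x+hW$, so $S_m(x)=\mathbb E[F(x+hW)]$. We use two facts about the Poisson distribution. The first is
$$\mathbb E[W]=0,\qquad \mathbb E[W^2]=1,\qquad \mathbb E[W^4]=3+\frac1{mx}.\tag{2}$$
The second is that $N$ is distributed as a sum of $m$ independent $\operatorname{Poi}(x)$ variables. By the central limit theorem,
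$$q_m(u)\to1-\Phi(u)\quad\text{for every }u\in\mathbb R.\tag{3}$$

The following identity replaces the double series.

**Lemma 1.** *For all $m,n\in\mathbb N$ and $x>0$,*
$$n\operatorname{Var}\big[\hat F^S_{m,n}(x)\big]=S_m(x)(1-S_m(x))-hJ_m(x),$$
*where*
$$J_m(x)=\int_{-\infty}^\infty q_m(u)(1-q_m(u))\,f(x+hu)\,du.$$

*Proof.* The total Poisson weight of the indices $k$ with $k/m\ge t$ is $q_m((t-x)/h)$. Hence $\hat F^S_{m,n}(x)$ is the average of the i.i.d. variables $Y_i=q_m((X_i-x)/h)$, and $\mathbb E[Y_1]=S_m(x)$. Now
$$\operatorname{Var}[Y_1]=\mathbb E[Y_1](1-\mathbb E[Y_1])-\mathbb E[Y_1(1-Y_1)].$$
Write the last expectation as an integral against $f(t)\,dt$ and substitute $t=x+hu$. This gives $hJ_m(x)$. ∎

For $N$ independent of the sample, this is the law of total variance for the indicator $\mathbb I(X_1\le N/m)$, whose conditional expectation given $X_1$ is $Y_1$. It explains the negative sign of the second-order term below.

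## 3 Asymptotic Properties

### 3.1 Bias and Variance

The bias is given by a classical formula of Voronovskaya type, see Szasz (1950). We include a proof in the probabilistic style of Feller (1971, Chapter VII), together with a bound needed for the integrated error.

**Lemma 2.** *Let $b_m(x)=m(S_m(x)-F(x))$. For $x>0$,*
$$|b_m(x)|\le \frac{x\|f'\|}{2}\qquad\text{and}\qquad \lim_{m\to\infty}b_m(x)= b^S(x):=\frac{xf'(x)}2 .$$

*Proof.* For $z\ge0$, Taylor's formula reads
$$F(z)=F(x)+f(x)(z-x)+(z-x)^2r(z),\qquad r(z)=\int_0^1(1-s)f'(x+s(z-x))\,ds.$$
The function $r$ is continuous, with $|r|\le\|f'\|/2$ and $r(x)=f'(x)/2$. Putting $z=x+hW$ and using (2) gives $b_m(x)=x\,\mathbb E[W^2r(x+hW)]$, and hence the bound. By the Cauchy-Schwarz inequality,
$$|b_m(x)-b^S(x)|^2\le x^2\,\mathbb E[W^4]\;\mathbb E\big[(r(x+hW)-r(x))^2\big].$$
The fourth moment is bounded in $m$ by (2). The last factor tends to zero, because $hW\to0$ in probability and $r$ is bounded and continuous. ∎

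We can now state the main theorem, which is Theorem 4 of Hanebeck and Klar (2021).

**Theorem 1.** *For each $x>0$, with $V^S(x)=f(x)\sqrt{x/\pi}$,*
$$\begin{aligned}
\operatorname{Bias}\big[\hat F^S_{m,n}(x)\big]&=m^{-1}b^S(x)+o_x(m^{-1}),\\
\operatorname{Var}\big[\hat F^S_{m,n}(x)\big]&=n^{-1}\sigma^2(x)-m^{-1/2}n^{-1}V^S(x)+o_x(m^{-1/2}n^{-1}).
\end{aligned}$$

The proof, given in the Appendix, is one application of dominated convergence to $J_m(x)$.

### 3.2 Asymptotic Normality

Suppose that $0<F(x)<1$. The variables $Y_i$ in the proof of Lemma 1 lie in $[0,1]$, and their variance tends to $\sigma^2(x)>0$ by Theorem 1. Lindeberg's condition therefore holds, and
$$n^{1/2}\big(\hat F^S_{m,n}(x)-S_m(x)\big)\xrightarrow{D}\mathcal N(0,\sigma^2(x))\qquad\text{as }m,n\to\infty.$$
This is Theorem 5 of Hanebeck and Klar (2021), by their argument.

### 3.3 Mean-squared and Mean-integrated Squared Error

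Fix $a>0$ and let $\omega(x)=e^{-ax}f(x)$. The mean-squared error (MSE) and the mean-integrated squared error (MISE) of an estimator $\hat F$ are
$$\operatorname{MSE}[\hat F(x)]=\mathbb E\big[(\hat F(x)-F(x))^2\big],\qquad \operatorname{MISE}[\hat F]=\mathbb E\int_0^\infty(\hat F-F)^2\,\omega\,dx.$$
The next result combines Theorems 6 and 7 of Hanebeck and Klar (2021).

**Theorem 2.** *Let $R$ be either $\operatorname{MSE}[\hat F^S_{m,n}(x)]$ for a fixed $x>0$, or $\operatorname{MISE}[\hat F^S_{m,n}]$. Then*
$$R=n^{-1}C_1-m^{-1/2}n^{-1}\big(C_2+o(1)\big)+m^{-2}\big(C_3+o(1)\big).\tag{4}$$
*For the MSE, the remainders may depend on $x$, and*
$$C_1=\sigma^2(x),\qquad C_2=V^S(x),\qquad C_3=(b^S(x))^2.$$
*For the MISE,*
$$C_1=\int_0^\infty\sigma^2\omega\,dx,\qquad C_2=\int_0^\infty V^S\omega\,dx,\qquad C_3=\int_0^\infty (b^S)^2\omega\,dx.$$

The Appendix contains the proof. If $C_2,C_3>0$, the leading terms of (4) are minimized by $m\sim n^{2/3}(4C_3/C_2)^{2/3}$, which gives
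$$R=n^{-1}C_1-\frac34\,n^{-4/3}\Big[\frac{C_2^4}{4C_3}\Big]^{1/3}+o(n^{-4/3}).$$

### 3.4 Asymptotic Deficiency of the EDF

Under either criterion, the EDF based on $k$ observations has error exactly $C_1/k$. To match the Szasz estimator, it therefore needs
$$i(n)=\min\{k\in\mathbb N: C_1/k\le R\}$$
observations. We require $C_1>0$. This always holds for the MISE. For the MSE it means $0<F(x)<1$, which is implicit in Theorem 8 of Hanebeck and Klar (2021), since that statement divides by $\sigma^2(x)$. The local and global parts of their theorem can be stated together.

**Theorem 3.** *In either case of Theorem 2, suppose that $C_1>0$. If $mn^{-1/2}\to\infty$, then $i(n)=n[1+o(1)]$. Moreover:*

*(a) If $mn^{-2/3}\to\infty$ and $mn^{-2}\to0$, then*
$$i(n)-n=m^{-1/2}n\,[C_2/C_1+o(1)].$$

*(b) If $mn^{-2/3}\to c\in(0,\infty)$, then*
$$i(n)-n=n^{2/3}\,[c^{-1/2}C_2/C_1-c^{-2}C_3/C_1+o(1)].$$

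This is derived from (4) in the Appendix.

## 4 Theoretical Comparison

The proofs differ mainly in their treatment of the variance. Table 1 lists the steps.

**Table 1.** Steps in the proof of the variance expansion.

| | Hanebeck and Klar (2021), Ouimet (2021) | This paper |
|---|---|---|
| Starting point | Double series involving $F(\min(k,l)/m)$ | Single integral $J_m$ |
| Taylor expansion beyond that for the bias | Inside the series, with a remainder estimate | None |
| Diagonal $k=l$ | Asymptotics of sums of squared or cubed Poisson weights | Does not arise |
| Limit theorem | Local limit theorem with relative error, from Stirling's formula | Central limit theorem |
| Passage to the limit | Approximation of lattice sums by Gaussian integrals | Dominated convergence |

The double series equals $\mathbb E[F(\min(N,N')/m)]$, where $N'$ is an independent copy of $N$. One could also shorten the earlier proof by treating this minimum in the manner of Lafaye de Micheaux and Ouimet (2021). That route still requires a second Taylor expansion, a bound on its remainder, and the asymptotics of $\mathbb E|N-N'|$, for instance from Bessel functions or from convergence of moments. Lemma 1 bypasses these steps.

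### 4.1 Some Observations

The proof uses only the first two moments of $W$, the boundedness of its fourth moment, and (3). It thus applies equally to the Bernstein estimator at $x\in(0,1)$, with $N$ binomial and $h=\sqrt{x(1-x)/m}$. There it gives the coefficient $f(x)\sqrt{x(1-x)/\pi}$, in agreement with the correction by Ouimet (2021).

Lyu, Ouimet and Feng (2026) obtain the remainder $O(m^{-1}n^{-1})$ on compact subsets of $(0,\infty)^d$, under local smoothness assumptions. We compare only with their statement, as we have not examined the proof in their appendix. For $d=1$ and under Assumption 1, Lemma 1 yields this rate with an explicit constant.

**Theorem 4.** *For all $m,n\in\mathbb N$ and $x>0$,*
$$\Big|\operatorname{Var}\big[\hat F^S_{m,n}(x)\big]-n^{-1}\sigma^2(x)+m^{-1/2}n^{-1}V^S(x)\Big|\le\frac{f(x)+x\|f'\|}{mn}.$$

For this supplement, the Appendix replaces (3) by a published quantitative version. Theorems 1–3 do not depend on it.

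## 5 Conclusions

The variance of the Szasz estimator is a Bernoulli variance minus a nonnegative integral, divided by $n$. The integral converges to the one known from kernel smoothing with a Gaussian kernel of bandwidth $\sqrt{x/m}$. This proves the results of Hanebeck and Klar on bias, variance, MSE, MISE and deficiency under their original assumption, without local limit theory.

## Appendix

### Proofs

**Proof of Theorem 1.** The bias is given by Lemma 2.

For the variance, apply Chebyshev's inequality to $q_m(u)$ when $u>0$ and to $1-q_m(u)$ when $u<0$. This gives
$$0\le q_m(u)(1-q_m(u))f(x+hu)\le\|f\|\min(1,u^{-2}).\tag{5}$$
By (3), the continuity of $f$ at $x$, and dominated convergence,
$$J_m(x)\to f(x)\int_{-\infty}^\infty\Phi(1-\Phi)\,du=\frac{f(x)}{\sqrt\pi}.$$
The integral is evaluated by integrating by parts twice, using $u\phi(u)=-\phi'(u)$:
$$\int_{-\infty}^\infty\Phi(1-\Phi)\,du=\int_{-\infty}^\infty u\phi\,(2\Phi-1)\,du=2\int_{-\infty}^\infty\phi^2\,du=\frac1{\sqrt\pi}.$$

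Put $v_m(x)=m^{1/2}\big(\sigma^2(x)-n\operatorname{Var}[\hat F^S_{m,n}(x)]\big)$, which by Lemma 1 does not depend on $n$. The map $t\mapsto t(1-t)$ is 1-Lipschitz on $[0,1]$, so Lemmas 1 and 2 give
$$\big|v_m(x)-\sqrt x\,J_m(x)\big|\le m^{1/2}|S_m(x)-F(x)|\le\frac{x\|f'\|}{2\sqrt m}.\tag{6}$$
Hence $v_m(x)\to V^S(x)$, which is the variance expansion. ∎

**Proof of Theorem 2.** By the definitions of $v_m$ and $b_m$,
$$\operatorname{MSE}\big[\hat F^S_{m,n}(x)\big]=n^{-1}\sigma^2(x)-m^{-1/2}n^{-1}v_m(x)+m^{-2}b_m(x)^2.$$
Since $v_m\to V^S$ and $b_m\to b^S$ pointwise, (4) holds for the MSE.

By Tonelli's theorem, the MISE is the integral of this identity against $\omega$. From (5) we have $0\le J_m\le4\|f\|$. Thus (6) and Lemma 2 give, for all $m$,
$$|v_m(x)|\le4\|f\|\sqrt x+\tfrac12\|f'\|x,\qquad b_m(x)^2\le\tfrac14\|f'\|^2x^2.$$
Both bounds are integrable against $\omega(x)\le\|f\|e^{-ax}$. By dominated convergence, $\int v_m\omega\,dx\to C_2$ and $\int b_m^2\omega\,dx\to C_3$. ∎

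**Proof of Theorem 3.** Write (4) as $R=n^{-1}C_1(1-\delta)$, where
$$\delta=m^{-1/2}[C_2/C_1+o(1)]-nm^{-2}[C_3/C_1+o(1)].$$
In every case considered, $mn^{-1/2}\to\infty$, so $\delta\to0$. For large $n$, therefore,
$$i(n)=\lceil C_1/R\rceil=\lceil n/(1-\delta)\rceil=n[1+o(1)].$$
More precisely,
$$i(n)-n=\frac{n\delta}{1-\delta}+O(1)=nm^{-1/2}[C_2/C_1+o(1)]-n^2m^{-2}[C_3/C_1+o(1)]+O(1).$$
In (a), both $n^2m^{-2}$ and $1$ are $o(nm^{-1/2})$. In (b), $nm^{-1/2}\sim c^{-1/2}n^{2/3}$ and $n^2m^{-2}\sim c^{-2}n^{2/3}$. Both claims follow. ∎

### Proof of the Explicit Remainder Bound

We use the following result of Goldstein (2010). Let $\xi_1,\dots,\xi_k$ be independent and centered, with finite third absolute moments and total variance $s^2>0$. Then the distribution function $G$ of $s^{-1}\sum_j\xi_j$ satisfies
$$\int_{-\infty}^\infty|G-\Phi|\,du\le s^{-3}\sum_{j=1}^k\mathbb E|\xi_j|^3.$$

**Proof of Theorem 4.** Write $N-mx$ as a sum of $k$ independent centered $\operatorname{Poi}(\mu)$ variables $\xi_j$, where $\mu=mx/k$. Since $\mathbb E[\xi_j^3]=\mu$ and $\xi_j\ge-\mu$, we have $\mathbb E|\xi_j|^3\le\mu+2\mu^3$. Letting $k\to\infty$ in Goldstein's bound gives
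$$\int_{-\infty}^\infty|q_m-(1-\Phi)|\,du\le(mx)^{-1/2}.$$
Furthermore,
$$\int_{-\infty}^\infty|u|\,q_m(1-q_m)\,du\le\int_0^\infty u\,\mathbb P(|W|\ge u)\,du=\frac12.$$
The product $q_m(u)(1-q_m(u))$ vanishes when $x+hu\le0$, and elsewhere $|f(x+hu)-f(x)|\le h|u|\,\|f'\|$. In $J_m(x)$, first replace $f(x+hu)$ by $f(x)$. Then replace $q_m$ by $1-\Phi$, using that $t(1-t)$ is 1-Lipschitz on $[0,1]$. The two displays yield
$$\Big|J_m(x)-\frac{f(x)}{\sqrt\pi}\Big|\le\frac{h\|f'\|}{2}+\frac{f(x)}{\sqrt{mx}}.$$
Together with (6), this gives $|v_m(x)-V^S(x)|\le m^{-1/2}(f(x)+x\|f'\|)$. Dividing by $m^{1/2}n$ completes the proof. ∎

## References

Azzalini A (1981) A note on the estimation of a distribution function and quantiles by a kernel method. Biometrika 68:326–328

Feller W (1971) An Introduction to Probability Theory and Its Applications, vol II, 2nd edn. Wiley, New York

Goldstein L (2010) Bounds on the constant in the mean central limit theorem. Ann Probab 38:1672–1689

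Hanebeck A, Klar B (2021) Smooth distribution function estimation for lifetime distributions using Szasz-Mirakyan operators. Ann Inst Stat Math 73:1229–1247. Theorem numbers refer to the corrected preprint, arXiv:2005.09994

Jones MC (1990) The performance of kernel density functions in kernel distribution function estimation. Stat Probab Lett 9:129–132

Lafaye de Micheaux P, Ouimet F (2021) A study of seven asymmetric kernels for the estimation of cumulative distribution functions. Mathematics 9:2605. arXiv:2011.14893

Leblanc A (2012) On estimating distribution functions using Bernstein polynomials. Ann Inst Stat Math 64:919–943

Lyu G, Ouimet F, Feng C (2026) Asymptotic properties of the multivariate Szász-Mirakyan estimator for cumulative distribution functions on the nonnegative orthant. arXiv:2601.18178

Ouimet F (2021) On the Le Cam distance between Poisson and Gaussian experiments and the asymptotic properties of Szasz estimators. J Math Anal Appl 499:125033. arXiv:2010.05146

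Szasz O (1950) Generalization of S. Bernstein's polynomials to the infinite interval. J Res Natl Bur Stand 45:239–245
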